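# A LIFTING ALGORITHM FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS, POLYNOMIAL UNDER A HÖLDER HANDICAP CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The linear complementarity problem with a P-matrix is known to be solvable in time polynomial in the input length and in the smallest handicap obtainable by diagonal scaling. This paper replaces the handicap inequality by a much weaker inequality, with a constant $C$ and a Hölder exponent $\alpha$, which is imposed on just one unknown index in each coordinate box. A new algorithm, given only the data of the problem, finds the exact solution in time polynomial in the input length and $C^{1/\alpha^2}$. Consequently the problem is solvable in polynomial time whenever its modulus iteration contracts in an absolute norm satisfying a weak coupling condition with fixed constants. Neither the norm nor the contraction factor need be known. Examples include mixed norms and Musielak-Orlicz norms whose exponents are fixed and sufficiently close together. The class contains matrices whose handicap is exponential under every diagonal scaling. Arbitrary absolute norms are not covered.

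Key Words: linear complementarity problem, P-matrix, absolute norm, modulus algorithm, handicap, interior point algorithm, computational complexity.

## 1. INTRODUCTION.

Let $M\in R^{m\times m}$ and $q\in R^m$. The linear complementarity problem $(q,M)$ asks for a solution of

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad y^tx=0.$$

There is exactly one solution for every $q$ precisely when $M$ is a P-matrix, that is, when its principal minors are positive. Applications and classical algorithms are described in [3]. No polynomial algorithm is known for all P-matrices.

The modulus algorithm of van Bokhoven [15] iterates $z\mapsto D|z|+b$, where $D=(I+M)^{-1}(I-M)$ and $b=-(I+M)^{-1}q$. It rests on the observation that a coarse approximation already settles at least one component of the solution. Kappel and Watson [9] used the convergence of this iteration when $\|D\|<1$ in an absolute norm to treat nonsymmetric matrices, working with the norms $\|\Gamma\,\cdot\|_p$ for diagonal $\Gamma$. They pointed out two difficulties. The work depends on the contraction factor, so the algorithm is not polynomial, and a suitable norm is hard to find.

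Two later lines of work bear on these difficulties. Fixed points of contractions can now be computed in polynomial time in the $p$-norm for fixed even $p$ [4], for $p=\infty$ (a result of OpenAI, see [6]), for $p=1$ [1], and for every fixed finite $p$ [10]. Separately, the interior point algorithms of Kojima, Megiddo, Noma and Yoshise [11] are polynomial in the input length and the handicap of $M$. E.-Nagy and Végh [5] replaced the handicap by its infimum over diagonal scalings, searching for the scaling with the ellipsoid method. Ma, Végh and Vladu [12] reduced the dependence on this quantity to its square root. These last results are the closest to the present one. They apply to all sufficient matrices, but they need one scaling that serves for all vectors at once.

This paper shows that, for P-matrices, no such scaling is needed. A local form of van Bokhoven's observation is enough: in each coordinate box, some one index must obey a Hölder inequality. The index may change from box to box, and the algorithm never identifies it. Theorem 2 solves every such problem in time polynomial in the input length and the constant of the inequality, for any fixed exponent. Exponent 1 recovers the polynomial bound of [5] for P-matrices without an ellipsoid search. Smaller exponents admit matrices whose scaled handicap is exponential. Theorem 4 verifies the inequality for contractions in weakly coupled absolute norms, and so removes both difficulties of [9] for those norms.

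The algorithm takes Newton steps in the products $x_jy_j$, as in [7,11]. Reweighting the coordinates that obstruct a Newton step is an idea used by Mądry [13] for maximum flows. The contributions here are the condition on $M$, the rule that selects the coordinate, and the convergence proof, which applies the condition to a box built from all future iterates.

## 2. NOTATION.

Absolute values and inequalities of vectors are componentwise. A norm is absolute if $\|\,|v|\,\|=\|v\|$, or equivalently if $|v|\le|w|$ implies $\|v\|\le\|w\|$. The data are integers of total binary length $L\ge m^2$; rational data are first multiplied by a common denominator. The solution of $(q,M)$ is $(x^*,y^*)$. An interior point is a pair $x>0$, $y=Mx+q>0$.

Two standard facts are used [3]. First, $M$ is a P-matrix if and only if every $v\ne0$ has an index $j$ with $v_j(Mv)_j>0$. Second, for every P-matrix there is a $d>0$ with $Md>0$.

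The matrix $M$ has scaled handicap at most $\kappa$ if there are weights $w_j>0$ such that, for all $v$,

$$\sum_{v_j(Mv)_j<0}w_j|v_j(Mv)_j|\ \le\ (1+4\kappa)\sum_{v_j(Mv)_j>0}w_jv_j(Mv)_j. \tag{1}$$

A *box* is a pair of vectors $X,Y\ge0$ for which $S=\{j:X_jY_j>0\}$ is nonempty. Given a box, put

$$B=\{v:|v|\le X,\ |Mv|\le Y\},$$

$$\pi_j(v)=\frac{v_j(Mv)_j}{X_jY_j}\quad(j\in S),\qquad \pi_+(v)=\max\{0,\max_{j\in S}\pi_j(v)\}.$$

Let $C\ge1$ and $0<\alpha\le1$. An index $i\in S$ is *leading* for the box if

$$-\pi_i(v)\le C\,\pi_+(v)^\alpha\qquad\text{for all }v\in B. \tag{2}$$

The class $\mathcal P(C,\alpha)$ consists of the P-matrices for which every box has a leading index. Multiplying $M$ by a positive number does not affect membership.

## 3. DERIVATION OF THE LIFTING ALGORITHM.

Throughout Sections 3, 4 and 5, $M$ is a P-matrix. The first lemma collects standard estimates; the argument for d) is that of Chen and Xiang [2].

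**Lemma 1.**

There is a number $H\ge1$ with $\log H=O(L)$ such that:

a) $\max(\|v\|_\infty,\|Mv\|_\infty)\le H\|\Theta v+(I-\Theta)Mv\|_\infty$ for all $v$ and all diagonal $\Theta$ with entries in $[0,1]$,

b) the nonzero components of $x^*$ and $y^*$ lie in $[1/H,H]$,

c) an interior point with all components in $[1,H]$ can be computed in polynomial time,

d) every interior point satisfies $\max(\|x-x^*\|_\infty,\|y-y^*\|_\infty)\le H\max_j\sqrt{x_jy_j}$.

Proof:

The determinant of $\Theta+(I-\Theta)M$ is affine in each $\Theta_{jj}$. When all $\Theta_{jj}\in\{0,1\}$ it equals 1 or a principal minor of $M$. Hence it is always at least 1, and Cramer's rule gives a) and b).

For c), find by linear programming a vertex $d$ of the nonempty polyhedron on which all components of $d$ and $Md$ are at least 1, and take $x=(1+\|q\|_\infty)d$.

For d), note that $\min(x_j,y_j)=\min(x_j,y_j)-\min(x_j^*,y_j^*)$ is a convex combination of $x_j-x_j^*$ and $y_j-y_j^*$. Apply a) to $v=x-x^*$.

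Q.E.D.

Let $(x,y)$ be an interior point. For each $j$ define $d^j$ by

$$\frac{d^j_k}{x_k}+\frac{(Md^j)_k}{y_k}=\begin{cases}1,&k=j,\\0,&k\ne j.\end{cases} \tag{3}$$

This system is nonsingular by Lemma 1 a). To first order, $d^j$ raises the product $x_jy_j$ and leaves the other products alone. Let

$$s_j=\max_k|d^j_k|/x_k,$$

and let $\sigma(j)$ be the first index attaining the maximum. Thus $\sigma(j)$ is the component most disturbed by a change in the $j^{th}$ product.

**Lemma 2.**

For every $j$, $0<d^j_j/x_j<1$. If $s_j>K\ge2$, then $i=\sigma(j)$ differs from $j$, and $v=d^j/s_j$ satisfies

$$|v|\le x,\qquad |Mv|\le y,\qquad v_i(Mv)_i=-x_iy_i,\qquad v_j(Mv)_j\le\frac{x_jy_j}{4K^2},$$

together with $(Mv)_k/y_k=-v_k/x_k$ for all $k\ne j$.

Proof:

By (3), $d^j_k(Md^j)_k\le0$ for $k\ne j$. The product at $j$ must therefore be positive. It equals $a(1-a)x_jy_j$ with $a=d^j_j/x_j$, so $0<a<1$. The remaining statements follow from (3) and $a(1-a)\le1/4$.

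Q.E.D.

Fix an integer $K\ge2$ and let $h=1/(4m^2K^2)$. The *lifting algorithm* starts at the point of Lemma 1 c) and repeats the following.

1. *Sign test.* Solve $y'=Mx'+q$, with $y'_j=0$ where $x_j>y_j$ and $x'_j=0$ elsewhere. If $x',y'\ge0$, stop with the solution.
2. *Step.* Compute $d^1,\dots,d^m$ and take the first alternative that applies.
   - If all $s_j\le K$, make a *descent*: replace $x$ by $x-h\sum_jd^j$.
   - If some $j$ has $s_j>K$ and $s_{\sigma(j)}\le K$, make a *lift at* $i=\sigma(j)$: replace $x$ by $x+hd^i$.
   - Otherwise report failure.
3. *Rounding.* After step number $t=1,2,\dots$, round $x$ to a dyadic vector, so finely that each component of $x$ and of $y=Mx+q$ changes by a factor between $\exp(-2^{-t}/20)$ and $\exp(2^{-t}/20)$.

All the roundings together change a product $x_jy_j$ by a factor between $e^{-0.1}$ and $e^{0.1}$.

**Lemma 3.**

Before rounding, a step changes each component of $x$ and $y$ by at most half its value. Moreover:

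a) a descent multiplies every product by a factor in $[1-3h/2,\ 1-h/2]$, and lowers $\sum_j\log(x_jy_j)$ by at most $2mh$,

b) a lift at $i$ multiplies $x_iy_i$ by at most $1+2h$, increases no other product, and raises $\sum_j\log(x_jy_j)$ by at least $h/2$.

Proof:

In a descent, $x_k$ and $y_k$ are multiplied by $1-ha$ and $1-h(1-a)$ for some $|a|\le mK$. Their product is multiplied by $1-h+h^2a(1-a)$, and $h^2|a(1-a)|\le h/2$.

In a lift, $x_iy_i$ is multiplied by $1+h+h^2a(1-a)$ with $0<a<1$. Any other product is multiplied by $(1+ha)(1-ha)$ with $|a|\le K$, a factor in $[1-h/(4m^2),1]$. The estimates for the logarithms follow because $h\le1/16$.

Q.E.D.

## 4. CONVERGENCE OF THE LIFTING ALGORITHM.

In this section $M\in\mathcal P(C,\alpha)$, and

$$\Lambda=(16C)^{1/\alpha},\qquad K\ge K_0=(16C)^{2/\alpha^2}.$$

Then $\Lambda\ge16C$, $K\ge\Lambda^2$ and $K^{2\alpha}\ge\Lambda^4$. The next lemma is related to Rump's bounds on cycle products [14], but here it follows directly from (2).

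**Lemma 4.**

The algorithm never reports failure.

Proof:

At a failure, $\sigma$ maps the nonempty set $\{j:s_j>K\}$ into itself, and so has a cycle $J$ there. For $j\in J$ let $v^j=d^j/s_j$. Define

$$r_k=\max_{j\in J}|v^j_k|/x_k,\qquad X_k=r_kx_k,\qquad Y_k=r_ky_k.$$

Then $r_k=1$ for $k\in J$. By Lemma 2, each $v^j$ lies in $B$ and has $\pi_+(v^j)\le1/(4K^2)$.

For every $k\in S$, the maximum defining $r_k$ is attained at some $j\ne k$; if $k\in J$, take $j$ with $\sigma(j)=k$. Then $\pi_k(v^j)=-1$. Since $C(4K^2)^{-\alpha}<1$, no index is leading, a contradiction.

Q.E.D.

Lifts may increase the products greatly, and it must be shown that they cannot keep undoing the descents. Suppose the sign test is unsuccessful at the iterates $(x^{(n)},y^{(n)})$, $0\le n\le T$. Each of them then satisfies

$$\max_jx_jy_j>\eta=1/(9H^4). \tag{4}$$

Indeed, if (4) failed, Lemma 1 d) would put the iterate within $1/(3H)$ of the solution. By Lemma 1 b), $x_j^*>0$ would imply $x_j>y_j$, and $y_j^*>0$ would imply $x_j<y_j$. The sign test would then return the solution.

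For $0\le t\le T$ define

$$E_i(t)=\max_{t\le n\le T}x_i^{(n)}y_i^{(n)},\qquad E(t)=\max_iE_i(t).$$

Call $i$ *renewed after* $t$ if a lift at $i$ is made from some iterate $n$, $t\le n<T$, with $x_i^{(n)}y_i^{(n)}\ge E_i(t)/4$. Put

$$G=HK^2,\qquad Q=16H^6G^{4m}K^2.$$

**Lemma 5.**

For every $t\le T$, some index $i$ with $E_i(t)\ge E(t)/Q$ is not renewed after $t$.

Proof:

Suppose that all such indices are renewed. A box with no leading index will be constructed. Drop the argument $t$, and let $\bar X_i$ and $\bar Y_i$ be the maxima of $x_i^{(n)}$ and $y_i^{(n)}$ over $t\le n\le T$. Let $Z$ be the largest of these $2m$ numbers. By Lemma 1 and (4),

$$Z\le H+H\sqrt E\le4H^3\sqrt E.$$

*The box.* Let $\tau_0=\sqrt E/(4H^3)$. For $\tau=\tau_0G^{-k}$, $0\le k\le2m$, the intervals $[\tau/G,\tau)$ are disjoint. Choose one containing none of the $2m$ numbers, and let

$$S=\{i:\bar X_i\ge\tau,\ \bar Y_i\ge\tau\}.$$

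An index with $E_i=E$ has $\bar X_i,\bar Y_i\ge E/Z\ge\tau_0$, so $S$ is nonempty.

Call $i\in S$ *wide* if $\bar X_i\bar Y_i\ge\Lambda E_i$, and *narrow* otherwise. A narrow index has $E_i>\tau^2/\Lambda\ge E/Q$, and hence is renewed. Set

$$(\hat X_i,\hat Y_i)=\begin{cases}(\bar X_i,\bar Y_i),&i\text{ wide},\\ \sqrt\Lambda\,(\bar X_i,\bar Y_i),&i\text{ narrow}.\end{cases}$$

Since $E_i\le\bar X_i\bar Y_i$, in both cases

$$E_i\le\hat X_i\hat Y_i/\Lambda. \tag{5}$$

For $i\in S$ take $(X_i,Y_i)=2(\hat X_i,\hat Y_i)$. For $j\notin S$, at least one of $\bar X_j,\bar Y_j$ is less than $\tau/G$. Take $(X_j,Y_j)=(0,2Z)$ if $\bar X_j<\tau/G$, and $(2Z,0)$ otherwise.

*Moving a vector into the box.* Let $|v|\le\bar X$ and $|Mv|\le\bar Y$. Define $c$ by

$$c_j=0\ \ (j\in S),\qquad c_j=v_j\ \ (X_j=0),\qquad (Mc)_j=(Mv)_j\ \ (Y_j=0).$$

By Lemma 1 a), $c$ exists, and the components of $c$ and $Mc$ have magnitude at most $H\tau/G=\tau/K^2$. Therefore $v'=v-c$ lies in $B$, and

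$$\left|\,4\pi_j(v')-\frac{v_j(Mv)_j}{\hat X_j\hat Y_j}\right|\le\frac3{K^2}\qquad(j\in S). \tag{6}$$

*A wide index $i$ is not leading.* Choose $n,n'\in[t,T]$ with $x_i^{(n)}=\bar X_i$ and $y_i^{(n')}=\bar Y_i$. Then $y_i^{(n)}\le\bar Y_i/\Lambda$ and $x_i^{(n')}\le\bar X_i/\Lambda$. The vector $v=x^{(n)}-x^{(n')}$ has $Mv=y^{(n)}-y^{(n')}$, so $|v|\le\bar X$, $|Mv|\le\bar Y$, and

$$v_i(Mv)_i\le-(1-1/\Lambda)^2\hat X_i\hat Y_i.$$

A positive product $v_j(Mv)_j$ is at most the larger of $x_j^{(n)}y_j^{(n)}$ and $x_j^{(n')}y_j^{(n')}$, hence at most $E_j$. From (5) and (6),

$$-\pi_i(v')\ge1/8,\qquad\pi_+(v')\le1/\Lambda.$$

This violates (2), because $C\Lambda^{-\alpha}=1/16$.

*A narrow index $i$ is not leading.* At a lift that renews $i$, there is a $j$ with $s_j>K$ and $\sigma(j)=i$. The vector $v$ of Lemma 2 satisfies $|v|\le\bar X$, $|Mv|\le\bar Y$, and

$$v_i(Mv)_i\le-\frac{E_i}4\le-\frac{\hat X_i\hat Y_i}{4\Lambda^2},\qquad v_k(Mv)_k\le\frac{E_k}{4K^2}\quad\text{for all }k.$$

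Since $K^2\ge256\Lambda^2$, (5) and (6) give

$$-\pi_i(v')\ge\frac1{32\Lambda^2},\qquad\pi_+(v')\le\frac1{K^2}.$$

This violates (2), because $CK^{-2\alpha}\le C\Lambda^{-4}\le1/(256\Lambda^2)$.

Thus the box has no leading index, contrary to $M\in\mathcal P(C,\alpha)$.

Q.E.D.

**Theorem 1.**

If $M\in\mathcal P(C,\alpha)$ and $K\ge(16C)^{2/\alpha^2}$, the lifting algorithm solves $(q,M)$ in $O(m^5K^2(L+\log K))$ steps.

Proof:

By Lemma 4 it suffices to bound $T$. Fix $t$, take the index $i$ of Lemma 5, and let $t\le n\le T$. If a lift at $i$ occurs between iterates $t$ and $n$, apply Lemma 3 from the last such lift. Since $i$ is not renewed,

$$x_i^{(n)}y_i^{(n)}\le e^{0.1}(1+2h)E_i(t)/4\le E_i(t)/2. \tag{7}$$

If no such lift occurs, and there are $k$ descents between $t$ and $n$, then

$$x_i^{(n)}y_i^{(n)}\le e^{0.1}(1-h/2)^kx_i^{(t)}y_i^{(t)}. \tag{8}$$

First take $t=0$. The iterate attaining $E_i(0)$ cannot satisfy (7), so (8) gives $E_i(0)\le2H^2$. Hence

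$$E(0)\le2QH^2. \tag{9}$$

Next let $t$ be arbitrary, and suppose $2/h$ descents occur between $t$ and $t'\le T$. Then (7) and (8) give $E_i(t')\le E_i(t)/2$, while (4) gives $E_i(t)>\eta/Q$. Each $E_i$ is a nonincreasing function of $t$. By (9), a given index can therefore be halved in this way at most

$$1+\log_2(2Q^2H^2/\eta)=O(m(L+\log K))$$

times. The number of descents is thus $N_d=O(m^2(L+\log K)/h)$.

Finally, $\sum_j\log(x_jy_j)$ is initially nonnegative and never exceeds $m\log(2QH^2)$. By Lemma 3, the number $N_l$ of lifts satisfies

$$N_lh/2\le2mhN_d+m\log(2QH^2)+m/10.$$

Hence $T=N_d+N_l=O(m^3(L+\log K)/h)$.

Q.E.D.

## 5. IMPLEMENTATION DETAILS OF THE ALGORITHM.

The numbers $C$ and $\alpha$ will not usually be known. The algorithm is therefore run with $K=2,4,8,\dots$, each time from the initial point. A run is abandoned at a failure or after $K^3$ steps. Any answer is correct, since the sign test verifies it.

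**Theorem 2.**

Given only $M$ and $q$, this deterministic procedure computes the exact solution of $(q,M)$ for every P-matrix $M$. If $M\in\mathcal P(C,\alpha)$, the number of bit operations is bounded by a fixed polynomial in $L$ and $(16C)^{1/\alpha^2}$.

Proof:

By Theorem 1, a run succeeds for some $K=O(K_0+m^5L)$. Lemma 3 holds in every run, so after $t$ steps all components of $x$ and $y$ lie in $[3^{-t},3^tH]$. The required rounding can therefore be done with $O(L+t)$ bits. Each step solves $m+1$ linear systems with data of polynomial length, and $t\le K^3$. This proves the bound.

For any P-matrix, $\max_jv_j(Mv)_j$ has a positive minimum on the unit sphere, so (1) holds for some $\kappa$. By Theorem 3 a) below, $M$ then belongs to some $\mathcal P(C,1)$.

Q.E.D.

## 6. CONTRACTIONS IN ABSOLUTE NORMS.

Whenever $D$ is mentioned, $I+M$ is assumed invertible. For $v\in R^m$ put $u=(v+Mv)/2$ and $z=(v-Mv)/2$. Then

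$$z=Du,\qquad u_j^2-z_j^2=v_j(Mv)_j,$$

$$|u_j|+|z_j|=\max(|v_j|,|(Mv)_j|),\qquad\big||u_j|-|z_j|\big|=\min(|v_j|,|(Mv)_j|). \tag{10}$$

If $\|D\|<1$ in an absolute norm, then $|u|\le|z|$ forces $v=0$, so $M$ is a P-matrix.

The next theorem places the classes of [5] and [9] in the present framework. Part b) uses the classical device of Gaussian averaging; compare [8].

**Theorem 3.**

a) A P-matrix with scaled handicap at most $\kappa$ lies in $\mathcal P(m(1+4\kappa),1)$.

b) If $\|\Gamma D\Gamma^{-1}\|_p<1$ for a positive definite diagonal $\Gamma$ and some $p$, $1\le p\le\infty$, then $M\in\mathcal P(m,1)$.

Proof:

For a), inequality (1) shows that an index maximizing $w_jX_jY_j$ is leading.

For b), one may assume $p<\infty$, since $\|A\|_p\le m^{1/p}\|A\|_\infty$. Suppose a box has no leading index. For each $i\in S$, rescale a vector violating (2) to obtain $v^i$ with $\pi_i(v^i)=-1$, with $\pi_j(v^i)<1/m$ for $j\in S$, and with $v^i_j(Mv^i)_j=0$ for $j\notin S$.

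Let $v$ be the combination of the $v^i$ with independent standard normal coefficients. The expectation of $u_j^2-z_j^2$ is $\sum_iv^i_j(Mv^i)_j\le0$. Since $u_j$ and $z_j$ are centered normal variables, $\mathbb E|z_j|^p\ge\mathbb E|u_j|^p$ for every $j$. This is impossible, because $\|\Gamma z\|_p<\|\Gamma u\|_p$ almost surely.

Q.E.D.

Call an absolute norm *weakly coupled*, with constants $c\ge1$, $\rho\ge0$ and $0\le\delta<\gamma\le1$, if it has the following property. At each nonzero $a\ge0$ there is a subgradient $g(a)$, positive on the support of $a$, such that

$$\frac{g_j(a)}{g_i(a)}\le c\,\varepsilon^{-\delta}\left(\frac{a_j}{b_j}\right)^{\gamma}\left(\frac{b_i}{a_i}\right)^{\rho}\frac{g_j(b)}{g_i(b)} \tag{11}$$

whenever $0<\varepsilon\le1$, $\varepsilon b\le a\le b$, and $b_i,b_j>0$.

The exponent $\delta$ limits the influence of the other coordinates on the relative weight of $i$ and $j$. When $\delta>0$, that influence may be unbounded over the whole space.

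**Theorem 4.**

If $\|D\|<1$ in a weakly coupled absolute norm, then

$$M\in\mathcal P\left(128\,c\,m^3,\ \frac{\gamma-\delta}{1+\rho}\right).$$

Proof:

Let $C$ and $\alpha$ be the stated constants, and fix a box. Let $X'_j$ and $Y'_j$ be the maxima of $|v_j|$ and $|(Mv)_j|$ over $B$. Put

$$b_j=\max(X'_j,Y'_j),\qquad l_j=\min(X'_j,Y'_j),\qquad\omega_j=\frac{b_jl_j}{X_jY_j}\le1\quad(j\in S).$$

An index with $\omega_j=0$ is leading, so assume there is none. Choose $i\in S$ to maximize

$$g_j(b)\,l_j\,\omega_j^{-\gamma}. \tag{12}$$

Let $0\ne v\in B$, $\varepsilon=\pi_+(v)\in(0,1]$, and $\theta=-\pi_i(v)$. If $\theta\le6\varepsilon$, then (2) holds. Assume $\theta>6\varepsilon$.

The vector $v$ is first perturbed so that no coordinate is too small. For each $j$, let $f_j$ be one of the linear functionals $v\mapsto v_j$, $v\mapsto(Mv)_j$ whose maximum on $B$ is $b_j$, and let $v^j\in B$ attain that maximum. With $t_1,\dots,t_m$ independent and uniform on $[-1,1]$, set

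$$v'=\frac12\Big(v+\frac\varepsilon m\sum_jt_jv^j\Big)\in B.$$

If $b_j>0$, conditioning on all the variables except $t_j$ shows that $|f_j(v')|<\varepsilon b_j/(4m^2)$ has probability at most $1/(2m)$. Fix $v'$ for which none of these events occurs.

For $j\in S$ define

$$P_j=\frac{\max(|v'_j|,|(Mv')_j|)}{b_j}\le1,\qquad R_j=\frac{\min(|v'_j|,|(Mv')_j|)}{l_j}\le1.$$

The number $v'_j(Mv')_j/(b_jl_j)$ has magnitude $P_jR_j$ and differs from $\pi_j(v)/(4\omega_j)$ by at most $3\varepsilon/4$. Let $J=\{j:v'_j(Mv')_j>0\}\subseteq S$. Then

$$P_j^\gamma R_j\le(P_jR_j)^\gamma\le(\varepsilon/\omega_j)^\gamma\qquad(j\in J). \tag{13}$$

Also $v'_i(Mv')_i<0$, and $P_iR_i\ge\theta'$ with $\theta'=\theta/(8\omega_i)$. In particular $P_i,R_i\ge\theta'$.

Let $u$ and $z$ correspond to $v'$ as in (10). Define

$$a_i=(|u_i|+|z_i|)/2,\qquad a_j=\max(|u_j|,|z_j|)\quad(j\ne i).$$

Then $a\ge|u|$, so $\|a\|\ge\|z\|$, and therefore $g(a)^t(a-|z|)\ge0$. By (10) this says

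$$\tfrac12\,g_i(a)R_il_i\le\sum_{j\in J}g_j(a)R_jl_j.$$

Moreover $\varepsilon b/(8m^2)\le a\le b$, $a_i/b_i=P_i/2$, and $a_j/b_j\le P_j$ for $j\in J$. Divide by $g_i(a)$ and apply (11), (13), and then the choice (12):

$$\frac{\theta'l_i}2\le c\Big(\frac{8m^2}\varepsilon\Big)^{\delta}\Big(\frac2{\theta'}\Big)^{\rho}\sum_{j\in J}\frac{g_j(b)}{g_i(b)}\,l_j\Big(\frac\varepsilon{\omega_j}\Big)^{\gamma}\le8cm^3\Big(\frac2{\theta'}\Big)^{\rho}\varepsilon^{\gamma-\delta}\,l_i\,\omega_i^{-\gamma}.$$

Thus $(\theta'/2)^{1+\rho}\le8cm^3\varepsilon^{\gamma-\delta}\omega_i^{-\gamma}$. Since $\gamma\le1+\rho$ and $\omega_i\le1$, it follows that $\theta=8\omega_i\theta'\le128cm^3\varepsilon^\alpha$. Hence $i$ is leading.

Q.E.D.

**Corollary 1.**

Fix $r>1$ and $p$ with $|p-r|<\min(1,r-1)$. The procedure of Section 5 runs in time polynomial in $L$ on all problems for which $\|D\|<1$ in some norm of one of the following kinds. The degree of the polynomial depends only on $p$ and $r$.

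1) A mixed norm $\big(\sum_k\|\Gamma_kv\|_r^p\big)^{1/p}$, where the $\Gamma_k$ are any finite number of nonnegative diagonal matrices with nonsingular sum. Their supports may overlap.

2) A Musielak-Orlicz norm $\inf\{t>0:\sum_j\phi_j(|v_j|/t)\le1\}$, where $p\ge r$ and the $\phi_j$ are convex and continuously differentiable, with $\phi_j(0)=0$, $\phi_j'(s)>0$, and

$$\mu^{r-1}\le\phi_j'(\mu s)/\phi_j'(s)\le\mu^{p-1}\qquad(s>0,\ \mu\ge1).$$

Proof:

Take $c=1$, $\gamma=\min(1,r-1)$ and $\delta=|p-r|$, and let $\varepsilon b\le a\le b$.

In case 1), $g_j(a)$ is proportional to

$$a_j^{r-1}\sum_{k:\,\Gamma_ka\ne0}(\Gamma_k)_{jj}^r\,\|\Gamma_ka\|_r^{p-r}.$$

Replacing $b$ by $a$ multiplies this sum by a factor between 1 and $\varepsilon^{p-r}$. So (11) holds with $\rho=r-1$.

In case 2), $g_j(a)$ is proportional to $\phi_j'(a_j/\|a\|)$. With $\mu=\|b\|/\|a\|\in[1,1/\varepsilon]$,

$$\mu^{r-1}(a_j/b_j)^{p-1}\le\frac{\phi_j'(a_j/\|a\|)}{\phi_j'(b_j/\|b\|)}\le\mu^{p-1}(a_j/b_j)^{r-1}.$$

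So (11) holds with $\rho=p-1$. In both cases Theorems 4 and 2 apply.

Q.E.D.

The treatment of the modulus algorithm in [9] requires a separate hypothesis for every principal pivot submatrix. Here that inheritance is automatic. A principal pivot only exchanges some $v_j$ with $(Mv)_j$, and a box for a principal submatrix extends to a box for $M$ by taking $X_j=0$ and $Y_j$ large at the remaining indices. Both operations therefore preserve $\mathcal P(C,\alpha)$.

## 7. EXAMPLES.

The first example shows that exponents $\alpha<1$ reach beyond the scaled handicap. Let $m=2k$ with $k\ge2$, and group the coordinates in pairs. For $u\in R^m$ let $\mu_l$ be the mean of the $l^{th}$ pair. Define $D$ by letting the $l^{th}$ pair of $Du$ be

$$(\lambda\mu_l+\varepsilon\mu_{l-1},\ \lambda\mu_l-\varepsilon\mu_{l-1}),$$

with subscripts modulo $k$. Take $0<\varepsilon\le1/10$, $\lambda=1-300\varepsilon^4$, and $M=(I-D)(I+D)^{-1}$. Put

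$$\nu(s,t)=\max\Big\{\frac{|s|+|t|}2,\ \frac23(s^4+t^4)^{1/4}\Big\},\qquad\|u\|^4=\sum_l\nu(u_{2l-1},u_{2l})^4.$$

Since $\frac23\,2^{1/4}<\frac45$,

$$\nu(s+t,s-t)\le\max\{|s|,\ |t|,\ \tfrac45(|s|+|t|)\}\le\max\{|s|,4|t|\}. \tag{14}$$

Also $|\mu_l|\le\nu(u_{2l-1},u_{2l})$. Hence $\|D\|^4\le\lambda^4+256\varepsilon^4<1$.

Where the first term in $\nu$ attains the maximum, $|s|$ and $|t|$ are within a factor 3 of each other. Consequently $g_j(a)$ is proportional to $a_j^3$ up to absolute constant factors. So (11) holds with $\gamma=1$, $\rho=3$, $\delta=0$ and an absolute constant $c$. Thus $M\in\mathcal P(O(m^3),1/4)$, uniformly in $\varepsilon$.

Now let $u$ equal 1 on the $l^{th}$ pair and 0 elsewhere, and let $v=u+Du$. The products $v_j(Mv)_j$ equal $1-\lambda^2\le600\varepsilon^4$ on pair $l$, equal $-\varepsilon^2$ on pair $l+1$, and vanish elsewhere. Summing (1) over $l$ gives

$$1+4\kappa\ge1/(600\varepsilon^2)$$

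for every choice of weights. For fixed $k$ and $\varepsilon=2^{-n}$, this is exponential in the length of $M$.

The second example shows a limit of the method. Keep the same formula for $D$, but fix $\varepsilon=1/10$ and let $\lambda\in[0.9,1)$. By (14), $D$ is a contraction in the absolute norm $\max_l\nu(u_{2l-1},u_{2l})$. Take the box $X_j=2$, $Y_j=1/10$. For every $i$, one of the vectors above has $\pi_i(v)=-1/20$ and $\pi_+(v)=5(1-\lambda^2)$. As $\lambda\to1$, these matrices leave every fixed class $\mathcal P(C,\alpha)$.

## 8. CONCLUSIONS.

For P-matrices, polynomial solvability does not require a polynomial handicap under any scaling. One leading index per box, with a polynomial constant and a fixed Hölder exponent, is enough. One algorithm, which is told nothing about the norm, is polynomial on the whole class of Kappel and Watson and on contractions in weakly coupled absolute norms with fixed constants.

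This falls short of a polynomial algorithm for every absolute norm. The second example shows that (2) cannot hold uniformly in that generality, although it does not show that the lifting algorithm is slow there. Mixed norms with widely separated exponents are also not covered. The polynomial bounds obtained here have high degree, and no numerical experiments were performed.
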